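# A Polynomial-time Algorithm for Learning k-variable Pattern Languages with a Constant Number of Patterns

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper shows that, for each constant $k$, the $k$-variable pattern languages can be learned in polynomial time under product distributions using a union of at most $4^k$ patterns. A *pattern*, such as $p=0x_1x_21x_1$, mixes constants with variables. Its language $L(p)$ consists of the results of replacing the variables by strings, possibly empty. For example, $x_1=10$ and $x_2=0$ give $0100110$.

The model is that of Kearns and Pitt [7]. The target has length at most $n$. In a positive example the variables receive independent values of length at most $s$, each from its own unknown distribution. Negative examples come from an arbitrary distribution. Kearns and Pitt reach error $\epsilon$ with a union of patterns. For fixed confidence, their bounds on the number of patterns, the number of examples and the running time are all of the form $(kns/\epsilon)^{\Theta(2^k)}$.

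Let $N=2^kns/\epsilon$. With no further assumption on the distributions, Theorem 12 improves their result as follows.

* **The hypothesis has at most $4^k$ patterns**, whatever $n$, $s$ and $\epsilon$ are. The number of negative examples is logarithmic in $n$ and $s$. Both sources of examples may suffer malicious errors at rate $\epsilon/16$.
* **The hypothesis is a single $k$-variable pattern unless some variable is degenerate.** A variable is degenerate only if one of its values has probability above $\epsilon/(48k)$ and, in addition, nearly all of its distribution lies on three strings or on one periodic family $r^*r'$. With $k_0$ degenerate variables, at most $4^{k_0}$ patterns are used.
* **The exponent of the running time can be made polynomial in $k$.** A second version, for uncorrupted examples, outputs at most $\lceil4^k\ln(4/\epsilon)\rceil$ patterns in time $N^{O(k^4)}$. The first version takes time $N^{O(k^44^k)}$.

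For $k=1$ we remove the exception for degenerate variables. Theorem 13 finds, in polynomial time, a one-variable pattern with the fewest errors on any labelled sample. For $k\ge2$ we do not obtain a single pattern for every product distribution.

Some restriction on the problem is needed, since Schapire [16] proved that general patterns are not learnable under arbitrary distributions unless $\mathrm{P/poly}=\mathrm{NP/poly}$. Rossmanith and Zeugmann [14] identify a single pattern from positive data, with nonempty substitutions, for a restricted class of product distributions about which the learner has prior information. For one variable, Angluin [1] finds descriptive patterns for positive samples, and Inago and Arimura [5] give an online learner whose hypotheses are intersections of pattern languages. Finding one pattern consistent with both positive and negative examples was studied by Ko, Marron and Tzeng [9] and by Sakamoto [15]. We know of no earlier polynomial-time algorithm for this, even with one variable.

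To see the difficulty, suppose that $x_1$ and $x_2$ always take values in $0^*$. Positive examples then cannot distinguish $x_1x_2$ from $x_2x_1$. Exponentially many patterns may fit them, and the negative distribution may rule out most of these. The analysis in [7] avoids the choice by replacing such variables with their possible values, one pattern for each combination. To use few patterns we must keep the variables and choose their order.

Our algorithm starts with the greedy parser of Marron and Ko [12]. As in [7], we use the fact that it can fail only on few substitution strings. We then recover variables from four of their values, using the theorem of Nowotka and Saarela [13] on one-variable word equations. After each variable is split into at most four cases, the remaining ambiguity consists of permuting short patterns, called *tiles*, inside disjoint blocks. Where two tiles have few relative orders, we try them all. The rest of the order is chosen at random. The main estimate shows that this random choice is unlikely to accept any fixed negative string. Thus the candidates are built from positive examples alone, and negative examples serve only to select among them.

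## 2 Definitions and Notation

Let $\Sigma$ be a finite alphabet and $X=\{x_1,\dots,x_k\}$. A pattern is a string over $\Sigma\cup X$. An *assignment* $c$ gives values in $\Sigma^*$ to some variables, and $q[c]$ is the result of substituting them in $q$. A *substitution* assigns all the variables, and $L(q)$ is the set of strings $q[h]$ over all substitutions $h$. To test whether $v\in L(q)$, it suffices to try the at most $(|v|+1)^{2k}$ substitutions whose values are factors of $v$.

The positions in a string $w$ are $0,\dots,|w|$, and $w[i,j)$ is the factor between positions $i$ and $j$. Operations on letters have unit cost.

The learner is given $n,s\ge1$ and $\epsilon,\delta\in(0,1)$. The target $p$ has length at most $n$. A positive example is $p[h]$, where the values $h(x)$ are drawn independently from distributions $D_x$ on strings of length at most $s$. Negative examples come from a distribution $D^-$ on strings of length at most $ns$ outside $L(p)$. The *positive error* of a hypothesis is the probability that it rejects a positive example. Its *negative error* is the probability that it accepts a negative one. The analysis ignores variables that do not occur in $p$.

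Under *malicious errors at rate $\eta$* [6], each example is, independently with probability $\eta$, replaced by a string chosen by an adversary. We may assume that this string has length at most $ns$.

A nonempty string is *primitive* if it is not a power of a shorter string. A *ray* is a set $r^*r'$, where $r$ is primitive and $r'$ is a proper prefix of $r$, possibly empty. Two strings $u,v$ with $|u|<|v|$ lie in at most one ray: $r$ must be the primitive root of $v[0,|v|-|u|)$, and $|r'|$ must be $|u|\bmod|r|$.

**Definition 1** *A variable $x$ is* degenerate *if both of the following hold:*

1. *some string has $D_x$-probability greater than $\epsilon/(48k)$;*
2. *some ray, or some set of at most three strings, has $D_x$-probability greater than $1-\epsilon/(16k)$.*

We use three known facts.

**Fact A** ([13, Theorems 6 and 25], the infinite case being due to [10]). Over any finite alphabet, a word equation in one unknown whose two sides are not identical has either at most three solutions or a ray as its solution set.

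The sources write an infinite solution set as $(uv)^*u$ with $uv$ primitive, which formally allows $r^+$. That case cannot occur. Read strings as numerals with nonzero digits in a base $B$. The value of each side at $r^e$ is then a polynomial in $B^{e|r|}$, so equality for all $e\ge1$ gives equality for $e=0$.

**Fact B** (see [11]). Two nonempty strings commute exactly when they have the same primitive root. A string of length at least $\rho+\rho'$ with periods $\rho$ and $\rho'$ has period $\gcd(\rho,\rho')$ (the theorem of Fine and Wilf).

**Fact C** (Baumslag's big powers property [2]; see [8, §2.5]). Let $f_1,\dots,f_l$, with $l\ge1$, be nontrivial elements of a free group, no two consecutive ones commuting. Then $f_1^{n_1}\cdots f_l^{n_l}\ne1$ whenever all $|n_i|$ are large enough.

## 3 The Algorithm CANDIDATES

CANDIDATES (Figure 1, at the end of the paper) builds a list of patterns from positive examples. It has an accuracy parameter $\theta\le1/16$, which will always satisfy $1/\theta=N^{O(1)}$. Put
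$$\gamma=\frac{\theta}{k},\qquad \tau=\frac{\gamma}{4kns^2},\qquad m=\lceil4\tau^{-k}\ln(4\tau^{-k})\rceil,\qquad H=\left\lceil\frac{4^{k+1}(ns+1)^{2k}}{\theta}\right\rceil^6 .$$
The algorithm draws $m$ positive examples. Let $U$ be the set of their factors. The numbers $m$, $|U|$ and $H$ are all $N^{O(k)}$.

The subroutine GREEDY takes a string $w$ and an assignment of nonempty strings to some variables. It scans $w$ from the left. If an assigned value begins at the current position, it outputs a variable with such a value and skips that value. Otherwise it copies one letter. The list $C_1$ contains the outputs for every example $w$ and every assignment of nonempty factors of $w$, including the empty assignment. Thus $|C_1|=N^{O(k)}$.

The subroutine LIFT$(C,j)$ reconstructs patterns from their values. It tries every way of making the following choices.

1. Choose $Y\subseteq X$. For each $y\in Y$ choose a four-element set $T_y\subseteq U$ and a longest element $b_y$ of $T_y$. Let $b$ be the assignment $y\mapsto b_y$.
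2. Let $\Delta$ consist of the assignments in $\prod_{y\in Y}T_y$ that differ from $b$ on at most $j$ variables. For each $c\in\Delta$ choose a pattern $w_c\in C$ containing no variable of $Y$.

For each choice LIFT outputs one pattern $q$ with $q[c]=w_c$ for all $c\in\Delta$, if one exists. The symbols in $\Gamma=\Sigma\cup(X\setminus Y)$ are treated as letters here.

Finding $q$ is a path problem, as in Angluin's pattern automata [1]. A node records one position in each $w_c$. An edge labelled $a\in\Gamma\cup Y$ advances past $a[c]$ in every $w_c$, provided these strings occur there. The required patterns label the paths from the initial positions to the final ones. Each $b_y$ is nonempty, so $|q|\le|w_b|$. Hence all patterns given to or produced by LIFT have length at most $ns$, and the graph has at most $(ns+1)^{|\Delta|}$ nodes.

Let $C_2$ be the output of LIFT$(C_1,1)$. Here $|\Delta|\le3k+1$, so $|C_2|=N^{O(k^2)}$. The algorithm next runs LIFT$(C_2,2)$. Now $|\Delta|=O(k^2)$, so the time is $N^{O(k^4)}$.

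In this second call, only choices in which every $T_y$ lies in a ray $r_y^*r'_y$ are used. Then $b_y=r_y^{d_y}r'_y$ with $d_y\ge3$. Each output $q$ is replaced by $\operatorname{pad}(q)$, which is obtained by the replacements
$$y\ \longmapsto\ r_y\,y\,r_y^{\,d_y-1}r'_y\qquad(y\in Y).$$
Erasing $Y$ from $\operatorname{pad}(q)$ gives $q[b]$, so $|\operatorname{pad}(q)|\le2ns$. The final list consists of rearrangements of these patterns, described in Sections 5 and 6.

## 4 Heavy Strings and Light Strings

**Lemma 1** *Suppose that a one-variable equation holds on a set $T$ of four strings. If $T$ lies in a ray, the equation holds on that ray. Otherwise its two sides are identical. Moreover, every set of at least four strings that lies in no ray has a four-element subset that lies in no ray.*

**Proof:** The first two claims follow from Fact A and the uniqueness of the ray through two strings. For the last claim take any two elements. If they lie in a ray, add an element outside it. Then add elements until there are four. □

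Call a string *heavy* for $x$ if its $D_x$-probability is at least $\tau$, and *light* otherwise. Let $S_x$ be the set of heavy strings. An assignment is heavy if all its values are. These notions are used only in the analysis.

**Definition 2** *A variable $x$ is* diffuse *if its light strings have total probability at least $\gamma$. It is* rigid *if it is not diffuse, $|S_x|\ge4$, and $S_x$ lies in no ray. All other variables are* restricted.

For a restricted variable, $D_x(S_x)>1-\gamma$, and $S_x$ has at most three elements or lies in a ray.

**Lemma 2** *Suppose that the malicious error rate is at most $1/2$. With probability at least $3/4$, the list $C_1$ contains $p[t]$ for every heavy assignment $t$ to all the non-diffuse variables, and $U$ contains $S_x$ for each such variable $x$.*

**Proof:** Fix $t$ and put $\pi=p[t]$, so that $|\pi|\le ns$. Draw values $h(x)$ for the diffuse variables, conditioned on all of them being light. They are independent, and each takes any given value with probability at most $\tau/\gamma$.

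GREEDY recovers $\pi$ from $\pi[h]$ and $h$ if two conditions hold:

* every $h(x)$ is nonempty;
* $h(x)$ is not a prefix of $\pi'[h]$ for any nonempty suffix $\pi'$ of $\pi$ that does not begin with $x$.

Indeed, the only available step is then always the correct one.

Fix such $x$ and $\pi'$, and fix nonempty values for the other diffuse variables. Let $\alpha$ be the longest prefix of $\pi'$ without $x$. Then $u=\alpha[h]$ is a fixed nonempty string. If $h(x)$ is a prefix of $\pi'[h]$, it is a prefix of $u\,h(x)$, and hence of $uuu\cdots$. At most $s$ nonempty values have this property. So one of the two conditions fails with probability at most $k(1+ns^2)\tau/\gamma\le1/2$.

Since $\gamma\ge\tau$, each example has probability at least $\tau^k/4$ of being uncorrupted, using $t$, and satisfying both conditions. There are at most $\tau^{-k}$ choices of $t$. By the choice of $m$, all of them have such an example with probability at least $3/4$. The values used in an uncorrupted example are factors of it, which gives both conclusions. □

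For the rest of this section assume that the conclusions of Lemma 2 hold.

**Lemma 3** *The list $C_2$ contains $p[t]$ for every heavy assignment $t$ to all the restricted variables.*

**Proof:** Put $\pi=p[t]$ and let $Y$ be the set of rigid variables. By Lemma 1, choose four-element sets $T_y\subseteq S_y$ lying in no ray. Each $\pi[c]$ with $c\in\Delta$ belongs to $C_1$. Hence LIFT$(C_1,1)$ outputs some $q$ with $q[c]=\pi[c]$ for all $c\in\Delta$.

Fix $y\in Y$, and give the other variables of $Y$ their values under $b$. The resulting equation between $q$ and $\pi$ holds on $T_y$, so its sides are identical. Thus the occurrences of $y$ in $q$ and in $\pi$ cover the same intervals of the string $q[b]=\pi[b]$. This holds for every $y$, and the intervals are nonempty. Replacing each interval by its variable recovers both patterns, so $q=\pi$. □

For each restricted variable $x$, partition $S_x$ into at most four parts. If $|S_x|\le3$, use singletons. Otherwise $S_x$ lies in a ray. In that case its three shortest elements form singletons, and the other elements form the *tail*. A *cell* is a choice of one part for each restricted variable. A substitution belongs to the cell if its values lie in the chosen parts. There are at most $4^k$ cells.

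Fix a cell. Let $Y$ be the set of variables for which the tail is chosen, and let $\pi$ be $p$ with the chosen singletons substituted. For $y\in Y$ let $T_y$ consist of the four shortest elements of $S_y$, so that $b_y$ is the shortest element of the tail. Put $P=\operatorname{pad}(\pi)$.

For any pattern $Q$ and $e\in\mathbb N^Y$, write $Q\langle e\rangle$ for the result of substituting $r_y^{e_y}$ for each $y\in Y$. By construction,
$$L(P)\subseteq L(p),\qquad\text{and}\qquad p[h]\in\bigcup_{e}L(P\langle e\rangle)\ \text{ for every $h$ in the cell.}\tag{1}$$

**Lemma 4** *For each cell, CANDIDATES produces a pattern $Q=\operatorname{pad}(q)$, with the same $Y$ and the same strings $r_y$, such that $Q\langle e\rangle=P\langle e\rangle$ whenever $e$ has at most two nonzero entries.*

**Proof:** By Lemma 3, $\pi[c]\in C_2$ for all $c\in\prod T_y$. So LIFT$(C_2,2)$ outputs some $q$ that agrees with $\pi$ on $\Delta$.

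Fix distinct $y,z\in Y$, and give the other variables of $Y$ their values under $b$. For each value of $z$ in $T_z$, the equation between $q$ and $\pi$ holds for $y$ in $T_y$. By Lemma 1 it holds on the whole ray of $y$. Now fix any value of $y$ on that ray and apply Lemma 1 to $z$. The equation therefore holds on the product of the two rays, which gives the claim. If $|Y|=1$, one application suffices. If $Y$ is empty, then $q=\pi$. □

## 5 The Frame

We next use $Q$ to compute a simple family of patterns that contains $P$.

**Definition 3** *A* tile *is a pattern containing at least one constant. A* frame *is a sequence $(A_0,M_1,A_1,\dots,M_J,A_J)$, where the $A_j$ are patterns and the* blocks *$M_j$ are multisets of tiles. An* arrangement *of the frame is a pattern $A_0B_1A_1\cdots B_JA_J$, where $B_j$ is the concatenation of the tiles of $M_j$ in some order. Two distinct tiles* meet *if some block contains both.*

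Suppose that the symbols of a sequence are coloured. Its *outline* is obtained by cutting it into maximal stretches of one colour and replacing each stretch by its multiset of symbols. The following is a special case of the projection lemma for partially commutative words [3].

**Lemma 5** *Two sequences have the same outline if and only if each symbol occurs equally often in both, and their projections onto any two differently coloured symbols agree.*

**Proof:** The outline clearly determines the counts and these projections. Conversely, identify the $i$th occurrence of each symbol in one sequence with its $i$th occurrence in the other. The projections give the order of any two occurrences of different colours. Two occurrences of one colour lie in the same stretch exactly when no occurrence of another colour separates them. So the stretches and their order are determined. □

Fix $Y$ and the primitive strings $r_y$. The *skeleton* of a pattern $R$ is $W=R\langle0\rangle\in\Gamma^*$. Each occurrence of a variable $y\in Y$ sits at some position $i$ of $W$. Its *axis* is the element
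$$g=W[0,i)\;r_y\;W[0,i)^{-1}$$
of the free group on $\Gamma$. Give the occurrence the *label* $(g,y)$, with colour $g$. Let $\Lambda(R)=(g_1,y_1)\cdots(g_l,y_l)$ be the sequence of labels. In the free group,
$$R\langle e\rangle=g_1^{e_{y_1}}\cdots g_l^{e_{y_l}}\,W.\tag{2}$$

Distinct axes do not commute. Indeed, an axis is conjugate to a primitive string, so it is not a proper power. Two commuting axes are therefore equal or inverse. They cannot be inverse, because both have positive exponent sum.

**Lemma 6** *If $P\langle e\rangle=Q\langle e\rangle$ whenever $e$ has at most two nonzero entries, then $P$ and $Q$ have the same skeleton, and $\Lambda(P)$ and $\Lambda(Q)$ have the same outline.*

**Proof:** Taking $e=0$ shows that the skeletons agree. Fix $Z\subseteq Y$ with $|Z|\le2$, and delete from both label sequences the labels of variables outside $Z$.

Let $G$ be the free product of copies of the abelian group $\mathbb Z^Z$, one for each axis. Map the label $(g,y)$ to the unit vector for $y$ in the copy for $g$. The reduced form of the image of a label sequence is exactly its outline.

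Suppose that the two shortened sequences have different images $\xi$ and $\xi'$. Then $\xi\xi'^{-1}$ has a reduced form $v_1\cdots v_l$ with $l\ge1$. Here $v_i$ is a nonzero vector in the copy for an axis $f_i$, and $f_i\ne f_{i+1}$. For $e\in\mathbb N^Z$, apply the homomorphism that sends a vector $v$ in the copy for $g$ to $g^{v\cdot e}$. By (2),
$$f_1^{v_1\cdot e}\cdots f_l^{v_l\cdot e}=P\langle e\rangle\,Q\langle e\rangle^{-1}=1 .$$
Choose $e$ with every $v_i\cdot e\ne0$, and multiply it by a large integer. This contradicts Fact C.

So the shortened sequences have the same outline for every $Z$. Any two labels involve at most two variables, so Lemma 5 completes the proof. □

Call a pattern *padded* if it is a concatenation of letters of $\Gamma$ and strings $r_y\,y\,r_yr_y$ with $y\in Y$. Every output of $\operatorname{pad}$ is padded, because $d_y\ge3$.

**Lemma 7** *Given $Q=\operatorname{pad}(q)$, let $\mathcal P$ be the set of padded patterns with the same skeleton and label outline as $Q$. In time $N^{O(k)}$ one can compute a frame such that:*

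1. *every member of $\mathcal P$ is an arrangement;*
2. *for each $e$, all arrangements $R$ have the same value $R\langle e\rangle$;*
3. *at most $k^3$ pairs of tiles meet.*

**Proof:** Let $W$ be the skeleton. Let $g_1,\dots,g_J$ now denote the colours of the successive stretches of the outline, so that $g_j\ne g_{j+1}$. Let $\alpha_j$ and $\beta_j$ be the least and greatest positions of an occurrence in the $j$th stretch, taken over all members of $\mathcal P$. Choose a variable $y$ that attains $\alpha_j$, and put $r_j=r_y$ and $\rho_j=|r_j|$.

These data can be computed by a graph search. A node records a position in $W$ and the number of occurrences of each variable of $Y$ used so far. The counts determine the current stretch and its unused labels. An edge appends either the next letter of $W$, or a string $r_y\,y\,r_yr_y$ that matches $W$ and whose label is available. The members of $\mathcal P$ are spelled by the complete paths, and there are at most $(ns+1)^{k+1}$ nodes. It suffices to inspect the edges that lie on complete paths.

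**Claim 1.** On the interval $I_j=[\alpha_j-\rho_j,\ \beta_j+2\rho_j)$, the string $W$ spells a prefix of $r_jr_jr_j\cdots$. If $z$ occurs at position $i$ in the $j$th stretch of a member of $\mathcal P$, then $r_z$ is the rotation of $r_j$ by $(i-\alpha_j)\bmod\rho_j$ letters.

Put $V=W[\alpha_j,i)$. Equality of the axes gives $r_jV=Vr_z$. Thus $V$ is a prefix of $r_jr_j\cdots$, and $r_z$ is the stated rotation. By padding,
$$W[\alpha_j-\rho_j,\ i+2\rho_j)=r_jVr_z^2=r_j^3V .$$
Taking $i=\beta_j$ proves the claim.

**Claim 2.** $\beta_j+\rho_j<\alpha_{j+1}$.

Write $\rho=\rho_j$ and $\rho'=\rho_{j+1}$. In any one member of $\mathcal P$, a position $i$ of the $j$th stretch and a position $i'$ of the next satisfy $i+2\rho\le i'-\rho'$. Apply this to a member attaining $\alpha_{j+1}$ and to a member attaining $\beta_j$. It shows that $I_j$ starts before $I_{j+1}$ starts and ends before $I_{j+1}$ ends.

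If the claim fails, the intersection of these intervals is $[\alpha_{j+1}-\rho',\ \beta_j+2\rho)$, of length at least $\rho+\rho'$. By Fact B, $W$ has period $\gcd(\rho,\rho')$ there. The intersection contains rotations of both primitive strings $r_j$ and $r_{j+1}$, so $\rho=\rho'$.

By periodicity, the group element $W[0,i+\rho)\,W[0,i)^{-1}$ is the same for all $i$ with $[i,i+\rho)\subseteq I_j$. At $i=\alpha_j$ it equals $g_j$. Likewise it equals $g_{j+1}$ when $[i,i+\rho)\subseteq I_{j+1}$. Taking $i$ to be the left end of the intersection gives $g_j=g_{j+1}$, a contradiction. This proves Claim 2.

Now let $K_j=\lfloor(\beta_j-\alpha_j)/\rho_j\rfloor+1$. By the claims, the windows $[\alpha_j,\ \alpha_j+K_j\rho_j)$ are disjoint, and the $j$th window consists of $K_j$ copies of $r_j$. Let $A_0,\dots,A_J$ be the parts of $W$ outside the windows.

In a member of $\mathcal P$, each occurrence $z$ in the $j$th stretch falls in one of these copies, at an offset $\phi$ with $0\le\phi<\rho_j$. The rotations of a primitive string are distinct, so by Claim 1, $\phi$ depends only on $r_j$ and $z$. Occurrences in one stretch are at least $3\rho_j$ apart, so no copy receives two. Let $M_j$ contain the tile
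$$r_j[0,\phi)\ z\ r_j[\phi,\rho_j)$$
once for each occurrence of $z$ in the stretch, together with enough tiles $r_j$ to make $K_j$ in all. This gives (1).

Substituting $r_z^{e_z}$ for $z$ turns the displayed tile into $r_j^{e_z+1}$. So the order within a block does not affect $R\langle e\rangle$, which gives (2). Finally, $r_j$ has at most $k$ possible values, and each gives at most $k+1$ tiles. Thus at most $k\binom{k+1}{2}\le k^3$ pairs meet. □

## 6 Random Arrangements

By (1) and Lemmas 4, 6 and 7, every arrangement of the frame of a cell accepts all the positive examples of that cell. It remains to find an arrangement that accepts few negative examples.

Let $m_j(a)$ be the multiplicity of the tile $a$ in $M_j$. For distinct tiles $a,a'$, the number of ways to order them relative to each other in all the blocks is
$$\operatorname{ord}(a,a')=\prod_j\binom{m_j(a)+m_j(a')}{m_j(a)} .$$
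Join $a$ and $a'$ by an edge if $\operatorname{ord}(a,a')>H$. A frame is *settled* if the tiles of each block lie in a single connected component of this graph.

**Lemma 8** *Given a frame from Lemma 7, one can compute in time $N^{O(k^4)}$ a list of at most $H^{k^3}$ settled frames whose arrangements, taken together, are exactly those of the given frame.*

**Proof:** If the frame is settled, output it. Otherwise colour the tiles by their components. Let $\nu\ge1$ be the number of differently coloured pairs that meet. Each such pair has at most $H$ relative orders.

Try all of the at most $H^\nu$ combinations of these orders. Discard those that no ordering of the blocks realizes; this is tested by topological sorting. By Lemma 5, each remaining combination determines an outline for every block. Replace each block by the multisets in its outline, separated by empty patterns. The new frames together have the same arrangements as the old one.

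Recurse on each new frame, recomputing its graph. The $\nu$ pairs no longer meet, and no new pair meets. By induction, a frame in which $l$ pairs meet yields at most $H^l$ settled frames, with recursion depth at most $l$. Here $l\le k^3$ and $H=N^{O(k)}$. □

**Lemma 9** *Let $h$ be a substitution, and let $a,a'$ be tiles whose images under $h$ do not commute. Suppose that a block contains $i$ copies of $a$ and $j$ copies of $a'$. If $B$ is the concatenation of its tiles in uniformly random order, then for every string $v$,*
$$\Pr(B[h]=v)\le\binom{i+j}{j}^{-1/6}.$$

**Proof:** We may assume $i\ge j\ge1$. All tiles have nonempty images. Let $u$ be the primitive root of $a[h]$. Regard all copies of tiles in the block as distinct. Let $\mu\ge i$ be the number whose image is a power of $u$, and let $\nu\ge j$ be the number of others.

Condition on the order within each of these two groups. Let $z_1,\dots,z_\nu$ be the images of the second group, in order. The interleaving of the groups is uniform among the $\binom{\mu+\nu}{\mu}$ sequences $0\le f_1\le\dots\le f_\nu\le\mu$, where $f_l$ counts the members of the first group that precede $z_l$.

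Suppose that two interleavings give the same string and agree on $f_2,f_4,\dots$. Then $z_2,z_4,\dots$ occupy the same places in both. For odd $l$, compare the segments between $z_{l-1}$ and $z_{l+1}$, using an end of the string where one of these is missing. We get an equality
$$u^cz_lu^d=u^{c'}z_lu^{d'} .$$
If $c\ne c'$, then $z_l$ commutes with a nonempty power of $u$, so it is a power of $u$, which is false. Hence $c=c'$. As images are nonempty, the two interleavings also agree on $f_l$.

So at most $\binom{\mu+\lfloor\nu/2\rfloor}{\mu}$ interleavings give $v$. The conditional probability is therefore at most
$$\prod_{l=\lfloor\nu/2\rfloor+1}^{\nu}\frac{l}{\mu+l}\ \le\ \Big(1+\frac\mu\nu\Big)^{-\nu/2}\ \le\ \Big(1+\frac ij\Big)^{-j/2},$$
since $(1+\mu/\nu)^\nu$ increases with both $\mu$ and $\nu$. Finally, $1+i/j\ge2$ gives
$$\binom{i+j}{j}\le 3^j\Big(1+\frac ij\Big)^j\le\Big(1+\frac ij\Big)^{3j}.\qquad\square$$

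A *random arrangement* orders the blocks uniformly and independently.

**Lemma 10** *Let $P$ be an arrangement of a settled frame, and let $R$ be a random arrangement of it. If $v\notin L(P)$ and $|v|\le ns$, then $\Pr(v\in L(R))\le\theta/4^{k+1}$.*

**Proof:** Fix a substitution $h$. Suppose first that the two tiles of every edge have commuting images. By Fact B, the images in each component share a primitive root. Since the frame is settled, the order within a block does not affect its image. Thus $R[h]=P[h]\ne v$.

Otherwise some edge $\{a,a'\}$ has non-commuting images. The length of the image of each block does not depend on its order. So the event $R[h]=v$ prescribes the image of every block. By independence and Lemma 9, its probability is at most $\operatorname{ord}(a,a')^{-1/6}\le H^{-1/6}$.

Summing over the at most $(ns+1)^{2k}$ substitutions by factors of $v$ gives the bound, by the choice of $H$. □

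## 7 Putting the Pieces Together

CANDIDATES applies Lemmas 7 and 8 to each padded pattern. It returns one random arrangement of each settled frame obtained.

**Lemma 11** *CANDIDATES runs in time $N^{O(k^4)}$ and returns patterns of length at most $2ns$. Suppose that the malicious error rate is at most $1/2$. With probability at least $1/2$, the list contains a set of at most $4^k$ patterns whose union has positive error at most $2\theta$ and negative error at most $\theta$. If $\theta=\epsilon/16$, then $4^k$ can be replaced by $4^{k_0}$, where $k_0$ is the number of degenerate variables.*

**Proof:** The time and length bounds follow from Section 3 and Lemmas 7 and 8.

Call a restricted variable *flat* if none of its values has probability above $\gamma/3$. Discard every cell that chooses a singleton for a flat variable. For each restricted variable, the light values have probability less than $\gamma$, and the discarded singletons have probability at most $\gamma$. So a random substitution lies in a remaining cell with probability at least $1-2k\gamma=1-2\theta$. When $\theta=\epsilon/16$, every restricted variable that is not flat is degenerate, so at most $4^{k_0}$ cells remain.

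Condition on a sample for which the conclusions of Lemma 2 hold. Take a remaining cell and its pattern $P$. By Lemmas 4, 6, 7 and 8, the algorithm constructs a settled frame having $P$ as an arrangement. Fix one such frame, and let $R$ be the random arrangement returned for it.

By Lemma 7(2), $R\langle e\rangle=P\langle e\rangle$ for every $e$. By (1), $R$ therefore accepts all positive examples of the cell. Also $L(P)\subseteq L(p)$, so by Lemma 10 the expected negative error of $R$ is at most $\theta/4^{k+1}$.

The union of these patterns over the remaining cells has positive error at most $2\theta$ and expected negative error at most $\theta/4$. By Markov's inequality, its negative error is at most $\theta$ with probability at least $3/4$. The overall probability of success is at least $(3/4)^2>1/2$. □

**Theorem 12** *Let the target be a $k$-variable pattern, with any product distribution on substitutions and any distribution on negative examples. Each of the following algorithms, with probability at least $1-\delta$, outputs a union of patterns with both errors at most $\epsilon$. Every pattern has at most $k$ variables and length at most $2ns$.*

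*(a) The first algorithm outputs at most $4^{k_0}\le4^k$ patterns, where $k_0$ is the number of degenerate variables, which it need not know. It tolerates malicious errors at rate $\epsilon/16$, runs in time $N^{O(k^44^k)}\log^2(2/\delta)$, and uses*
$$O\big((4^kk^4\log N+\log(1/\delta))/\epsilon\big)$$
*negative examples.*

*(b) The second algorithm, given uncorrupted examples, outputs at most $\lceil4^k\ln(4/\epsilon)\rceil$ patterns and runs in time $N^{O(k^4)}\log^2(2/\delta)$.*

**Proof:** Both algorithms run CANDIDATES $\lceil\log_2(2/\delta)\rceil$ times on fresh examples. With probability at least $1-\delta/2$, some run has the property in Lemma 11. Assume that this happens, and call the union given by that lemma *good*.

(a) Take $\theta=\epsilon/16$, so that both errors of the good union are at most $\epsilon/8$. Draw $m'$ fresh examples of each sign. For $j=1,2,\dots,4^k$ in turn, try all unions of $j$ patterns from any one of the lists. Output the first that misclassifies at most a fraction $\epsilon/2$ of each sample.

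There are at most $N^{O(k^44^k)}\lceil\log_2(2/\delta)\rceil$ unions to consider. Take $m'$ of the order stated in (a), with a large enough constant. By Chernoff bounds and a union bound, the following hold for both samples with probability at least $1-\delta/2$:

* at most a fraction $\epsilon/8$ of the sample is corrupted;
* before corruption, the good union errs on at most a fraction $\epsilon/4$;
* before corruption, every union whose corresponding true error exceeds $\epsilon$ errs on more than a fraction $3\epsilon/4$.

The good union then has observed errors at most $3\epsilon/8$ and passes the test. A union with a true error above $\epsilon$ has an observed error above $5\epsilon/8$ and fails it. So the search stops with $j\le4^{k_0}$, and its output is accurate. A membership test costs $N^{O(k)}$, which gives the time bound.

(b) Put $K=\lceil4^k\ln(4/\epsilon)\rceil$ and $\theta=\epsilon/(16K)$. Merge the lists into one list $C$, and draw $N^{O(1)}\log(2/\delta)$ fresh examples of each sign. Delete the patterns that accept more than a fraction $2\theta$ of the negative sample. Then, $K$ times, select the surviving pattern that accepts the most positive examples not yet covered.

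Apply Chernoff bounds to the members of $C$ and to the at most $(|C|+1)^K$ unions of at most $K$ members. With probability at least $1-\delta/2$:

* the patterns of the good union survive, and every survivor has negative error at most $4\theta$;
* the good union covers at least a fraction $1-\epsilon/4$ of the positive sample;
* every union of at most $K$ patterns that covers at least a fraction $1-\epsilon/2$ of the positive sample has positive error at most $\epsilon$.

Each selection closes at least a fraction $4^{-k}$ of any remaining gap to the coverage of the good union. The uncovered fraction at the end is thus at most $\epsilon/4+(1-4^{-k})^K\le\epsilon/2$. So the positive error is at most $\epsilon$, and the negative error is at most $4\theta K\le\epsilon$. □

For one variable, Lemma 1 gives a stronger conclusion directly.

**Theorem 13** *Given $n$ and arbitrarily labelled strings $w_1,\dots,w_l$, a one-variable pattern with the fewest errors among those of length at most $n$ can be found in time polynomial in $n$, $|\Sigma|$ and the size of the sample. Hence one-variable patterns are properly and agnostically PAC-learnable in polynomial time under every distribution.*

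**Proof:** Let $\Omega$ be the set of pairs $(i,u)$ with $u$ a factor of $w_i$. Write $q[u]$ for $q$ with $u$ substituted for its variable. The *state* of $q$ consists of its number of constants, its number of variable occurrences, and the set
$$A(q)=\{(i,u)\in\Omega:\ q[u]\text{ is a prefix of }w_i\}.$$
The two counts determine $|q[u]|$ for every $u$. So the state determines which $w_i$ lie in $L(q)$, and also the state of each extension of $q$ by one symbol. It is enough to search the reachable states, keeping one pattern for each. We show that there are polynomially many.

By Lemma 1, $A(q)$ has a subset $B(q)$ of at most four pairs such that any equation satisfied by the strings $u$ in $B(q)$ is satisfied by all the strings $u$ in $A(q)$. Suppose that $q$ and $q'$ have the same counts and $B(q)=B(q')$. For $(i,u)\in B(q)$, the strings $q[u]$ and $q'[u]$ are prefixes of $w_i$ of equal length, so they are equal. Hence $q[u]=q'[u]$ throughout $A(q)$, and $A(q)\subseteq A(q')$. By symmetry the two sets are equal.

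There are therefore at most $(n+1)^2(|\Omega|+1)^4$ states. The learning statement follows from uniform convergence over the at most $(|\Sigma|+2)^n$ patterns. □

## 8 Conclusions and Future Research

Under product distributions, a $k$-variable pattern can be learned in polynomial time with a number of patterns that depends on $k$ alone. One pattern suffices when no variable is degenerate, and always when $k=1$.

The main open question is whether one pattern always suffices for $k\ge2$. It is related to the long-standing question of whether independent systems of word equations have size bounded in terms of the number of unknowns [4, 13]. The proof of Theorem 13 needs only that any finite set of substitutions satisfies the same equations as a subset of bounded size. A minimal such subset yields an independent system of the same size. A bound on independent systems would therefore extend Theorem 13 to every fixed $k$.

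It also remains open whether a single algorithm can achieve both the $4^k$ patterns of Theorem 12(a) and an exponent polynomial in $k$, as in Theorem 12(b).

---

CANDIDATES$(n,s,\theta)$:

1. Draw $m$ positive examples, and let $U$ be the set of their factors.
2. Form $C_1$ by running GREEDY on each example with each assignment of its nonempty factors.
3. Let $C_2$ be the output of LIFT$(C_1,1)$, and set $C\leftarrow\emptyset$.
4. For each output $q$ of LIFT$(C_2,2)$ for which every $T_y$ lies in a ray:
   (a) Compute the frame of $\operatorname{pad}(q)$ (Lemma 7).
   (b) Split it into settled frames (Lemma 8).
   (c) Add to $C$ one random arrangement of each settled frame.
5. Return $C$.

Figure 1: Algorithm CANDIDATES
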